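# On the Convergence of the Baum-Welch Method: Non-Elementary Delays and Undecidability for Prescribed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Baum-Welch method, in exact arithmetic, on binary hidden Markov models whose allowed transitions and outputs are prescribed. On certain instances of size polynomial in $n$, the likelihood converges to the maximum for the given topology, but stays a factor $2^n$ below it for a number of iterations equal to a tower of $n$ twos. This happens from every start whose rows are nearly uniform on their allowed entries, and with high probability from a random start. Predicting whether the method converges to the maximum is TOWER-hard. Whether a random nearly uniform start leads to the maximum with positive probability is undecidable. No complexity assumptions are used.

**Keywords.** Hidden Markov models, Baum-Welch method, complexity, undecidability.

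## 1 Introduction

Hidden Markov models (HMM's) are usually fitted to data by the Baum-Welch method [2]. One chooses a topology, that is, a set of allowed transitions and outputs, and then re-estimates the probabilities repeatedly. In his paper on the learnability of HMM's, Terwijn [11] points out that a single iteration is cheap, while a general account of the rate of convergence is lacking. We show that no such account can give an elementary bound, even for a random start. We also show that the outcome of the method cannot be predicted in elementary time, and that a basic question about random restarts is undecidable. The models are those of [11], with a binary alphabet, one output per step and no tied parameters. The topology is part of the instance, and arithmetic is exact.

The likelihood never decreases during the iteration [2]. Wu [13] gave conditions under which limit points are stationary, and Yang, Balakrishnan and Wainwright [14] proved local geometric convergence under regularity assumptions. Abe and Warmuth [1] showed that maximizing the likelihood is hard, which says nothing about how long a particular local method takes. The closest lower bounds that we know concern other algorithms. The $k$-means method can take exponential time [12], and computing its outcome is PSPACE-complete [8]. Chains of plateaus, each prolonging the next, have been built for gradient descent [4] and for policy gradient methods [5]. One part of our construction is such a chain. We also use two familiar ideas: sums of probabilities become minima on a logarithmic scale (see [7]), and piecewise linear recurrences can compute [10].

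We make the parameters of rarely visited states follow a piecewise linear recurrence. Information flows only from more frequent states to rarer ones, so we cannot run a Turing machine step by step. Instead we evaluate an arithmetic expression, using waiting times as numbers. Its value determines whether a path of negligible probability eventually recovers and takes over part of the sample. Arithmetic expressions suffice because of the following result.

**Theorem 1.** (Mazzanti [6]) *Every Kalmár elementary function on $\mathbb N$ is a composition of constants, projections, $v+w$, $\max(v-w,0)$, $vw$, $\lfloor v/w\rfloor$ and $2^v$, where $\lfloor v/0\rfloor=0$.*

We apply it to the elementary predicate "machine $Z$ halts on empty input within $v$ steps".

## 2 Hidden Markov Models

Logarithms are binary, $u^+=\max(u,0)$, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

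**Definition 1.** A HMM $M$ has finitely many states, an initial distribution, an output distribution on $\{0,1\}$ for each state, and a transition distribution for each state that is not final.  These distributions are its *rows*. The probability that the output begins with $w$ is $L_w(M)$, and $L_S(M)=\prod_{w\in S}L_w(M)$.

A *topology* specifies the entries that may be nonzero. An *instance* is a topology together with a sample $S$, and $L^*$ is the maximum of $L_S$ over the models with this topology.

From a *start* $M_0$, the Baum-Welch method produces $M_1,M_2,\dots$. The *count* of an entry at time $t$ is its expected number of uses under $M_t$, conditioned on the output $w$ and summed over $w\in S$. The rows of $M_{t+1}$ are proportional to these counts. Rows with total count zero are left unchanged. The start *succeeds* if $L_S(M_t)\to L^*$.

A start is *flat* if, in each row with $k$ allowed entries, these all equal $1/k$. It is *nearly flat* if they lie in $[\frac2{3k},\frac4{3k}]$. In a *random start* the rows are independent and uniformly distributed on their simplices.

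It is convenient to work with *graph models*. These are directed multigraphs with an initial vertex, a letter from an arbitrary alphabet on each edge, and a distribution on the edges leaving each non-sink. Their re-estimation uses expected edge counts. Two simple lemmas will be needed.

**Lemma 1.** *A graph model and a sample can be converted in polynomial time into a binary HMM and a sample with the same free parameters, likelihood and re-estimation map.*

*Proof.* Give the letters distinct binary codes of equal length, and replace each letter in the sample by $0$ followed by its code. Make each vertex a state that outputs $0$. Replace each edge by a chain of states that spells its code. Start at the initial vertex. Paths producing an encoded word correspond to graph paths spelling that word, with equal probabilities. Only the transition rows of the vertices can have more than one allowed entry. □

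**Lemma 2.** *Let $K\ge2$, $u(-1)=0$ and $u(t)=Ku(t-1)+f(t)+e(t)$ for $t\ge0$, with $|e(t)|\le E$. Then there is a sequence $\bar u$ with $|u(t)-\bar u(t)|\le E$ and*
$$\bar u(0)=f(0)+\sum_{s\ge0}K^{-s}e(s),\qquad \bar u(t)=K\bar u(t-1)+f(t)\quad(t\ge1).$$

*Proof.* Take $\bar u(t)=u(t)+\sum_{s>t}K^{t-s}e(s)$. □

## 3 Learning with the Baum-Welch Method

We consider two questions about an instance.

**Baum-Welch Prediction Problem.** Does the flat start succeed?

**Baum-Welch Restart Problem.** Does a start drawn uniformly from the nearly flat ones succeed with positive probability?

**Theorem 2.** *From a Turing machine $Z$ and a number $n$ in unary, one can construct in polynomial time an instance with the following properties. They hold for every nearly flat start, and with probability at least $1-2^{-n}$ for a random start.*

1. *$L_S(M_t)\le2^{-n}L^*$ for all $t\le\mathrm{tow}(n)$.*
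2. *If $Z$ halts within $\mathrm{tow}(n)$ steps, the start succeeds.*
3. *Otherwise $L_S(M_t)\le2^{-n}L^*$ for all $t$.*

A machine that halts at once gives the lower bound on the convergence time. Parts 2 and 3 show that the Prediction Problem is hard for the class TOWER [9]. By the time hierarchy theorem, it has no algorithm with elementary running time.

**Theorem 3.** *The Baum-Welch Restart Problem is undecidable. More precisely, from $Z$ one can compute an instance such that, if $Z$ halts, a nonempty open set of nearly flat starts succeeds. If $Z$ does not halt, then $L_S(M_t)\le L^*/2$ for all $t$ and all nearly flat starts.*

The proofs rest on three auxiliary theorems. The first makes the method follow a recurrence, the second does arithmetic with recurrences, and the third supplies the precision that the arithmetic needs.

**Definition 2.** A *cascade* has nodes $1,\dots,N$ and integer coefficients $d_k\ge1$, $\alpha_{kj}\ge0$, $\beta_{kj}$ and $\gamma_k$, where $j<k$. An *$\ell$-run* consists of real sequences with $x_k(-1)=0$ and, for $t\ge0$,
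$$x_k(t)=d_kx_k(t-1)+\sum_{j<k}\bigl(\alpha_{kj}x_j(t)+\beta_{kj}x_j(t-1)^+\bigr)+\gamma_k\kappa(t)+e_k(t),\tag{1}$$
where $2\le\kappa(t)\le2\ell$ and $|e_k(t)|\le4\ell(d_k+\sum_j|\beta_{kj}|)$. The *weight* of the cascade is $\sum_kn_k$, where
$$n_k=d_k+2+2|\gamma_k|+\sum_{j<k}(\alpha_{kj}n_j+3|\beta_{kj}|).$$

**Theorem 4.** *Fix $c_0$, and let $\ell$ be sufficiently large. From a cascade of weight at most $\ell^{c_0}$ one can construct an instance in time polynomial in $\ell$. The instance has a set of admissible starts, which contains all nearly flat starts and contains a random start with probability at least $1-2^{-\ell/2}$. Each admissible start determines an $\ell$-run such that:*

(a) *If $x_N(s)\ge0$ for all $s\le t$, then $L_S(M_t)\le2^{-\ell}L^*$.*

(b) *If there is $\Lambda>1$ with $x_k(t)^+=O(\Lambda^t)$ for all $k$ and $x_N(t)/\Lambda^t\to-\infty$, then the start succeeds.*

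(c) *Each $x_k(t)$ is continuous in the start. If $\gamma_1=0$, there is a line segment in the interior of the set of nearly flat starts with $x_1(0)\ge d_1/2$ at one end and $x_1(0)\le-d_1/2$ at the other.*

*Proof.* By Lemma 1 it suffices to construct a graph model.

*The test words.* An edge labeled $\triangleright$ leads from the initial vertex to a *hub*, which has loops $0$ and $1$. For each node $k$ there is a vertex $v_k$ with loops $a_k,b_k$, an edge $[_k$ from the hub, and an edge $]_k$ back to it. A further vertex, the *switch*, has loops $a,b$, an edge $[$ from the hub, and an edge $]$ to a sink.

Write $\langle u\rangle_k$ for the word $[_k\,u\,]_k$. With products denoting concatenation, put
$$A_k=\langle a_k^{d_k}\rangle_k\,(01)^{\gamma_k^+}\prod_{j<k}A_j^{\alpha_{kj}}\,\langle a_j\rangle_j^{\beta_{kj}^+}\,\langle\,\rangle_j^{(-\beta_{kj})^+},$$
$$B_k=\langle b_k^{d_k}\rangle_k\,(01)^{(-\gamma_k)^+}\prod_{j<k}B_j^{\alpha_{kj}}\,\langle\,\rangle_j^{\beta_{kj}^+}\,\langle a_j\rangle_j^{(-\beta_{kj})^+}.$$
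Both have length at most $n_k$. Let $\Gamma_0=(01)^{4\ell}$, $\Gamma_k=\Gamma_{k-1}A_k$ and $\Gamma=\Gamma_N$. The *test words* are
$$\triangleright\Gamma_{k-1}A_k00,\qquad\triangleright\Gamma_{k-1}B_k00\qquad(1\le k\le N),$$
$$w_a=\triangleright\Gamma\Gamma A_N[a],\qquad w_b=\triangleright\Gamma B_N[b].$$
No test word is a prefix of another, since $00$ and $]$ occur only at their ends. For each test word, add a private path from the initial vertex that spells it on new vertices. Each test word then has exactly two paths, its private path and its hub path.

*The last word.* Put $G=32|\Gamma|$ and $J=2(G+\ell(4G+2)+2\ell|w_b|)$. With new letters $\star$ and $\diamond$, let
$$y=\star\,\diamond^J(01)^{2G}a^G\,].$$
We give $y$ two paths from the initial vertex.

- The *good path* spells $\star\diamond^J(01)^{2G}$ on new vertices, arrives at the switch, and continues there. Each of its $\diamond$-edges has a parallel edge whose label occurs in no word.
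- The *poor path* spells $\star\diamond^J$ on new vertices, arrives at a new vertex with loops $0,1$, and leaves it along a new path spelling $a^G\,]$.

The sample consists of $y$ and the test words, $m=2N+3$ words in all. Its total length and the number of edges are polynomial in $\ell$, so we may assume that both are at most $2^{\ell-1}$.

A start is *admissible* if every edge has probability at least $2^{-\ell}$, and the product of the probabilities of the $\diamond$-edges on the good path is at most $2^{-J/2}$. Nearly flat starts are admissible, as $2/3<2^{-1/2}$. For a random start, an edge at a vertex of outdegree $k$ violates the first condition with probability at most $k2^{-\ell}$. The product in the second condition has mean $2^{-J}$. A union bound and Markov's inequality give the stated probability.

*The run.* Fix an admissible start. Every edge on a path of a sample word keeps positive probability. Let $\pi$ be the probability of the edge into the hub from the initial vertex. For a test word $w$, let $\pi_w$ and $P_w$ be the probabilities of its private path and its hub path, and put $r_w=P_w/(P_w+\pi_w)$.

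Because of the factor $\Gamma_0$ we have $P_w\le2^{-8\ell}\pi$. Re-estimation gives $\pi_w(t+1)=(1-r_w(t))/m$ and $\pi(t+1)=\sum_wr_w(t)/m$. By induction, $\pi_w\ge2^{-\ell}$ at all times, and
$$P_w\le r_w\le2^\ell P_w,\qquad\pi(t+1)\le2^{-7\ell}\pi(t).\tag{2}$$

For a word $u$ read at the hub and the $v_k$, let its *cost* $\|u\|_t$ be minus the logarithm of the product of its edge probabilities at time $t$. Every test word contains $0$ and $1$, so these letters always cost at most $\ell$. The same holds for $]_k$, which is used in every visit to $v_k$. Define
$$\kappa(t)=\|01\|_t\in[2,2\ell],\qquad x_k(t)=\|A_k\|_t-\|B_k\|_t.$$

A sample word containing $a_k$ contains disjoint copies of $\Gamma_{k-1}$ and $A_k$. One containing $b_k$ contains disjoint copies of $\Gamma_{k-1}$ and $B_k$. Every word visiting $v_k$ is of one of these kinds. Put $R=\pi2^{-\|\Gamma_{k-1}\|}$. By (2), the count of $a_k$, the count of $b_k$ and the total count at $v_k$ are at most $2^{2\ell}$ times
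$$R\,2^{-\|A_k\|},\qquad R\,2^{-\|B_k\|},\qquad R\,2^{-\min(\|A_k\|,\|B_k\|)},$$
respectively. The two test words of node $k$ show that they are at least $2^{-2\ell}$ times these values. Taking ratios gives
$$\bigl|\,\|a_k\|_{t+1}-\|b_k\|_{t+1}-x_k(t)\bigr|\le4\ell,\qquad\bigl|\,\|a_k\|_{t+1}-x_k(t)^+\bigr|\le4\ell.\tag{3}$$
Admissibility gives (3) for $t=-1$ as well. By the definitions of $A_k$ and $B_k$,
$$x_k(t)=d_k(\|a_k\|_t-\|b_k\|_t)+\sum_{j<k}\bigl(\alpha_{kj}x_j(t)+\beta_{kj}\|a_j\|_t\bigr)+\gamma_k\kappa(t).$$
Together with (3) this proves (1). Continuity in (c) is clear. For the segment, modify the flat start by giving $a_1$ and $b_1$ probabilities $1/3+\varepsilon$ and $1/3-\varepsilon$, where $|\varepsilon|\le1/12$.

We need one more estimate. Put $\varphi_k(t)=\|\Gamma_k\|_t$ and $\varphi=\varphi_N\ge8\ell$. For $k\ge1$, the word $\triangleright\Gamma_k00$ gives each letter $u$ of $\Gamma_k$ a count of at least $\pi2^{-\varphi_k-2\ell}$. The total count at its vertex is at most $2^{2\ell}\pi$. Hence
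$$\|u\|_{t+1}\le\varphi_k(t)+4\ell,\qquad\varphi(t+1)\le2|\Gamma|\varphi(t)=G\varphi(t)/16.\tag{4}$$

*The maximum.* Let $p,q,z$ be the probabilities of the edges $a,b,]$ at the switch. The maximum of $p^Gz$ is $\eta^*=G^G/(G+1)^{G+1}\ge2^{-G}$. The probability $\eta$ of the poor path without its first edge is always at most $2^{-4G}$.

In any model, let $\rho$ be the total probability of the two $\star$-edges. Then $L_y\le\rho\eta^*$, and the likelihoods of the test words sum to at most $1-\rho$. The inequality of arithmetic and geometric means gives
$$\rho\prod_{w\ne y}L_w\le m^{-m}.\tag{5}$$
So $L^*=\eta^*m^{-m}$. It is attained by giving the first edges of the good path and of the private paths probability $1/m$ each, and optimizing the rest of the good path.

Let $r_y$ be the posterior probability of the good path given $y$, and put $\omega=r_y/(1-r_y)$. Write $r_a,r_b$ for $r_{w_a},r_{w_b}$. From time 1 on, all $\diamond$-edges have probability 1, and
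$$\eta=\Bigl(\frac{2G}{4G+1}\Bigr)^{4G}\frac1{4G+1}\ge2^{-5G}.$$
With primes denoting time $t+1$, re-estimation gives
$$p':q':z'=(r_a+Gr_y):r_b:(r_a+r_b+r_y),\qquad\omega'=\omega\,(p')^Gz'/\eta'.\tag{6}$$
Moreover,
$$P_{w_a}/P_{w_b}=2^{-\varphi-x_N}\,p/q.\tag{7}$$

*Proof of* (a). We show that, as long as $x_N$ has been nonnegative,
$$p/q\le2^\ell\qquad\text{and}\qquad G\omega\le2^{-\varphi}r_b.\tag{8}$$
At time 0 we have $\omega\le2^{-J/2+\ell(4G+2)}$ and $2^{-\varphi}r_b\ge2^{-2\ell|w_b|}$. So (8) holds by admissibility and the choice of $J$.

Suppose that (8) holds and $x_N,x_N'\ge0$. By (2), (6) and (7),
$$p'/q'\le2^{2\ell-\varphi}+2^{-\varphi}\le2^{-\varphi/2}.$$
In particular $q',z'\ge1/4$. By (6) and (4),
$$\omega'\le\omega\,2^{5G-G\varphi/2}\le\omega\,2^{-G\varphi/4}\le\omega\,2^{-4\varphi'}.$$
The product of $\pi'$ and the new probability of $[$ is at least $2^{-2\ell}r_b$, because the total count at the hub is at most $2^\ell\sum_wr_w$. Also $\|B_N\|_{t+1}\le\|A_N\|_{t+1}\le\varphi'$. Thus
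$$r_b'\ge P_{w_b}'\ge r_b\,2^{-2\ell-2\varphi'-4}\ge r_b\,2^{-3\varphi'}.$$
This proves (8) at time $t+1$.

Now (8) implies $\omega\le1$, and so $L_y\le2\rho\,2^{-4G}$. By (5), $L_S\le2^{1-3G}L^*\le2^{-\ell}L^*$.

*Proof of* (b). The letter $[_k$ occurs exactly once in $\Gamma_k$. Bound the costs of the letters $[_j$ by (4), those of the $a_j$ by (3), and those of the remaining letters by $\ell$. This gives
$$\varphi_k(t+1)\le\varphi_k(t)+O\Bigl(1+\varphi_{k-1}(t)+\sum_jx_j(t)^+\Bigr).$$
Since $\varphi_0$ is bounded, induction on $k$ yields $\varphi(t)=O(\Lambda^t)$. Therefore $\varphi+x_N\to-\infty$. By (2), (6) and (7),
$$q'/p'\le r_b/r_a\le2^{\ell+\varphi+x_N}\,q/p,$$
so $r_b/r_a\to0$.

Eventually (6) gives $p'\ge1/4$ and $z'\ge1/(G+1)$, and then $\omega'\ge2\omega$. Thus $r_y\to1$. By (2), $r_w\to0$ for every test word. Hence $\pi_w\to1/m$, $p^Gz\to\eta^*$ and $L_S\to L^*$. □

Next we turn to arithmetic. A *signal* is a real sequence on $\mathbb Z$ that vanishes at negative times. For $a\in\mathbb N$, let $\sigma_a(t)$ be 1 if $t\ge a$ and 0 otherwise.

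A *circuit* has two input signals $U=\lambda\sigma_0$ and $V=\mu\sigma_0$, where $\lambda,\mu\ge0$. Each gate forms an integer linear combination of earlier signals, the positive part of one, or a *filter* $Y=F_dX$ of one. The filter is defined by
$$Y(t)=dY(t-1)+X(t-1),\qquad d\in\{1,2,4\}.$$
The last signal is the output $O_{\lambda,\mu}$. Multiplying both inputs by a nonnegative number multiplies every signal by that number.

**Theorem 5.**

(a) *From $Z$ and unary $n$ one can construct in polynomial time a circuit with $\nu=O(|Z|+n)$ gates and bounded coefficients. If $Z$ halts within $\mathrm{tow}(n)$ steps, then $O_{1,0}=\sigma_T$ for some $T\le\mathrm{tow}(O(\nu))$. Otherwise $O_{1,0}=0$.*

(b) *From $Z$ one can compute a circuit and a number $D_0$ with the following properties. If $Z$ halts, then $O_{1,v}=\sigma_T$ for some $v,T\in\mathbb N$. Otherwise $\sum_{s\le t}D^{-s}O_{\lambda,\mu}(s)\le0$ for all $t$, all $\lambda,\mu\ge0$ and all $D\ge D_0$.*

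*Proof.* Take $\lambda=1$. Call a time $a$ *marked* if $\sigma_a$ has been constructed. Call a number *stored* if some integer-valued signal equals it from a marked time on.

The maximum of marked times $a,b$ is marked by $(\sigma_a+\sigma_b-U)^+$. So any finite set of stored numbers is available from a common marked time, always called $a$ below. If $X$ is integer-valued, then
$$\bigl(X^+-(X-U)^++\sigma_a-U\bigr)^+\tag{9}$$
is the indicator of the condition that $t\ge a$ and $X(t)\ge1$. Put
$$R_a=F_1\sigma_a=(t-a)^+,\qquad Q_a=F_1R_a=\binom{(t-a)^+}{2}.$$
A marked time $a$ is stored by $R_0-R_a$. Conversely, if $X$ stores $v\ge0$ from time $a$ on, then (9) applied to $R_a-X+U$ marks $a+v$.

Each operation in Theorem 1 can now be applied to stored numbers with a constant number of gates, whose arrangement does not depend on the numbers. Sums and truncated differences are immediate.

*Products.* From time $a+v+w$ on, $Q_a-Q_{a+v}-Q_{a+w}+Q_{a+v+w}=vw$.

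*Quotients.* Let $w\ge1$, and let $v,w,w^2$ be stored from time $a$ on. At time $a+w+j$, with $j\ge0$,
$$2(Q_a-Q_{a+w})-w^2+w-2v=2(wj-v).$$
So (9), used with the marked time $a+w$, marks $a+w+\lfloor v/w\rfloor+1$. This stores the quotient. To allow $w=0$, divide by $\max(w,1)$ and multiply the result by $\min(w,1)$.

*Powers.* The signal $E_{d,a}=\sigma_a+(d-1)F_d\sigma_a$ equals $d^{t-a}\sigma_a$. From time $a+2v$ on, the signal $F_1\bigl((E_{2,a}-E_{4,a+v})^+\bigr)$ equals
$$\sum_{i=0}^{2v}2^i-\sum_{i=0}^{v}4^i=\frac{2\cdot4^v-2}{3}.$$
So we can store $4^v$, and hence also $2^v=4^{\lfloor v/2\rfloor}(1+v-2\lfloor v/2\rfloor)$.

For (a), store the code of $Z$ by doubling and adding, store $\mathrm{tow}(n)$ by $n$ exponentiations, and evaluate the fixed expression for the halting predicate. If the resulting bit is stored from time $T$ on, (9) turns it into $\sigma_T$ or $0$. Each operation increases the largest stored number or marked time at most exponentially, which bounds $T$.

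For (b), begin with $X=(R_0-V+U)^+-(R_0-V)^+$. If $\mu=v\in\mathbb N$, then $X=\sigma_v$, which stores $v$. Using only $X$ and $U$, construct as above a signal $Y$ that equals some $\sigma_T$ if $Z$ halts within $v$ steps, and $0$ otherwise.

By induction over the gates one can compute an integer $C\ge1$ such that changing $X$ by $\delta$ at a single time $v$ changes $Y(t)$ by at most $\delta C^{t-v+1}$ for $t\ge v$, and not at all for $t<v$. Put $D_0=2C$ and
$$O=Y-2C\bigl(X-(2X-U)^+\bigr)=Y-2C\min(X,U-X).$$
For integer $\mu$ the second term vanishes, which settles the halting case.

Suppose that $Z$ does not halt, and let $v=\lfloor\mu\rfloor$. The signal $X$ differs from one of $\sigma_v,\sigma_{v+1}$ only at time $v$, and there by $\delta=\min(X(v),1-X(v))$. The partial sums in (b) are thus zero before time $v$. From then on they are at most
$$\delta D^{-v}\Bigl(C\sum_{i\ge0}(C/D)^i-2C\Bigr)\le0.$$
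Scaling gives the claim for all $\lambda>0$, and continuity gives it for $\lambda=0$. □

Every node of a cascade retains its previous value, whereas most gates do not. The next lemma bridges this difference. A *pulse* is a nonnegative sequence with at most one nonzero value, its *height*.

**Lemma 3.** *A circuit with $\nu$ gates can be converted into a cascade with $O(\nu^2)$ nodes and $\alpha=\gamma=0$, whose equations also contain integer multiples of two external sequences. The coefficients are polynomially bounded in $\nu$ and in those of the circuit. If the errors $e_k$ vanish and the external sequences are pulses of heights $\lambda,\mu$ at a common time $t_1$, then two of the nodes equal $\pm O_{\lambda,\mu}(t-t_1-\nu-2)$.*

*Proof.* We may take $t_1=0$. For the pulse $P$ of height $\lambda$, introduce nodes
$$I(t)=I(t-1)+P(t),\qquad I_s(t)=I_s(t-1)+I(t-1)^+-sP(t)\quad(0\le s\le\nu+2).$$
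Then $I_s(t)=\lambda(t-s)$ for $t\ge0$. For $s\ge2$, the value of $I_{s-2}^+-2I_{s-1}^++I_s^+$ at time $t-1$ is $\lambda$ if $t=s$, and 0 otherwise. Accumulating it gives nodes equal to $\pm U(t-s)$. Treat $V$ in the same way.

For the $i$-th gate $Y$, we construct nodes equal to $\pm Y(t-s)$ for $i+2\le s\le\nu+2$. If $X$ is an earlier signal, then $X(t-s)$ and $X(t-s-1)$ are values of earlier nodes at time $t-1$. Both signs are present, so these values and their positive parts can be used in (1). A filter is then already of the form (1). For any other gate, use $d_k=1$ and add the increment $Y(t-s)-Y(t-s-1)$. □

It remains to produce a pulse much larger than the errors accumulated before it.

**Theorem 6.** *Let $\ell$ be sufficiently large, $h\le\ell$ and $K=\ell^2$. There are two cascades, the tower clock and the free clock, each of weight $\ell^{O(1)}$ and with nodes $z_0,\dots,z_4$. In every $\ell$-run, $|z_i(t)-\bar z_i(t)|\le\ell^{O(1)}(t+1)$ for certain sequences $\bar z_i$. For $i=1,2,3$, put $\Delta_i=\bar z_{i-1}^+-2\bar z_i^++\bar z_{i+1}^+$. Either all $\Delta_i$ vanish, or all nodes are eventually negative and there are $c,\tau>0$ with*
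$$\Delta_i(t)=cK^{t+1}\bigl(1-|3(\tau-t)-i|\bigr)^+\qquad(t\ge0).\tag{10}$$

(a) *For the tower clock the second alternative always holds, with $c\ge1$ and $\tau\ge\max(\ell^6,\mathrm{tow}(h))$.*

(b) *Suppose that the free clock forms the initial part of the cascade in Theorem 4. Then every sufficiently large real $\tau$ occurs, with $c\ge1/\tau$, at some start in the interior of the nearly flat ones. Near that start the second alternative holds, and $c$ and $\tau$ are continuous.*

*Proof.* For the tower clock, put $K_j=K+h-j$. For $0\le j\le h$, take nodes with the following equations, where error terms are omitted and $g_{-1}=0$:
$$f_j(t)=K_jf_j(t-1)-8\ell^3\kappa(t),$$
$$g_j(t)=K_jg_j(t-1)+f_j(t)+g_{j-1}(t-1)^++\ell^{11}\kappa(t).$$
Their errors are at most $8\ell^3$. By Lemma 2, $f_j$ is within $24\ell^4$ of $\bar f_j(t)=-c_jK_j^t$, where $8\ell^3\le c_j\le48\ell^4$. Apply the lemma again with driving term $\bar f_j(t)+g_{j-1}(t-1)^+$. It shows that $g_j$ is within $3\ell^{12}$ of a sequence $\bar g_j(t)=c_jK_j^t\theta_j(t)$, where $\bar g_j(0)\ge\ell^{11}$, so $\theta_j(0)\ge\ell^6$, and
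$$\theta_j(t)=\theta_j(t-1)-1+\frac{g_{j-1}(t-1)^+}{c_jK_j^t}.\tag{11}$$

We claim that there is $\tau_j\ge\ell^6$ with
$$\theta_j(t)\ge2\quad(t\le\tau_j-2),\qquad\theta_j(t)=\tau_j-t\quad(t\ge\tau_j-2).\tag{12}$$
For $j=0$ take $\tau_0=\theta_0(0)$. For $j>0$, put $t^*=\lfloor\tau_{j-1}\rfloor-1$. Up to time $\ell^6/2$ we have $\theta_j\ge\ell^6/2$. For $\ell^6/2\le t\le t^*$, the induction hypothesis gives $g_{j-1}(t-1)\ge K_{j-1}^{t-1}$. The fraction in (11) is then at least
$$\frac{(1+1/K_j)^t}{c_jK_{j-1}}\ge\frac{2^{t/(2\ell^2)}}{96\ell^6}\ge2^{\sqrt t}.$$
So $\theta_j$ increases in this range, and $\theta_j(t^*)\ge2^{\sqrt{t^*}}$.

For $t\ge t^*+4$ we have $\theta_{j-1}(t-1)\le-1$, so the fraction vanishes. Since $\theta_j(t)+t$ never decreases, (12) follows with $\tau_j\ge t^*+2^{\sqrt{t^*}}$. In particular $\tau_j^{1/4}\ge2^{\tau_{j-1}^{1/4}}$, and therefore $\tau_h\ge\mathrm{tow}(h)$.

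Write $f=f_h$ and $g=g_h$, and add the nodes
$$z_i(t)=z_i(t-1)+3(K-1)g(t)+\bigl(3+i(K-1)\bigr)f(t)+3g_{h-1}(t-1)^+.$$
By the equations for $f$ and $g$, the difference $z_i-K(3g+if)$ changes by at most $\ell^{O(1)}$ per step. So we can take
$$\bar z_i=K(3\bar g+i\bar f)=c_hK^{t+1}(3\theta_h-i).$$
The identity $(u+1)^+-2u^++(u-1)^+=(1-|u|)^+$ and (12) now give (10), with $c=c_h$ and $\tau=\tau_h$. All nodes are eventually negative. Chains of nonzero coefficients $\alpha$ have length at most two, so the weight is $\ell^{O(1)}$.

For the free clock, take $h=0$ and omit the term $-8\ell^3\kappa$ from the equation for $f$. Lemma 2 gives
$$\bar f(t)=-cK^t,\qquad\bar g(t)=K^t(X-ct),\qquad X\ge\ell^{11},$$
where now $c$ can have either sign. If $c\le0$, all $\bar z_i$ are positive and affine in $i$, so the $\Delta_i$ vanish. If $c>0$, the second alternative holds with $\tau=X/c$.

In the setting of (b), $c$ and $X$ are uniform limits of continuous functions of the start. Lemma 2 and the error bound $4\ell K$ for $f$ give $|c+f(0)|\le8\ell<K/2$. By Theorem 4(c), $c$ takes both signs on a segment of interior starts. On some subsegment, $c$ is positive and tends to zero at one end. There $X/c$ takes all sufficiently large values. □

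*Proof of Theorem 2.* Take the circuit of Theorem 5(a). Choose $h=O(|Z|+n)$ such that $\mathrm{tow}(h)-2$ exceeds both $\mathrm{tow}(n)$ and the bound on $T+\nu+4$.

The cascade begins with the tower clock, followed by three copies of the cascade from Lemma 3. The first external sequence of copy $i$ is
$$z_{i-1}(t-1)^+-2z_i(t-1)^++z_{i+1}(t-1)^+,$$
and the second is zero. Choose an integer $\Lambda\ge2$ such that $d_k+\sum_j|\beta_{kj}|\le\Lambda-1$ for all nodes of the copies. This number does not depend on $\ell$. Put $D=2\Lambda$. Take $\ell$ larger than $D^2$, $h$, $2n$, the number of nodes in the copies, and a sufficiently large absolute constant. It can be chosen polynomial in $|Z|+n$.

Given an $\ell$-run, define *ideal values* for the copies by omitting their errors and replacing $z_i$ by $\bar z_i$, with $\bar z_i(-1)=0$. Induction on $t$ shows that actual and ideal values differ by at most $\ell^{O(1)}\Lambda^t$.

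Let $o(t)$ be the sum of the output nodes of the copies, each read as the difference of the positive parts of its two signed versions. Let $\bar o(t)$ be its ideal value. Add a last node
$$x_N(t)=Dx_N(t-1)-o(t-1)+\gamma_N\kappa(t)+e_N(t).$$
Because $D=2\Lambda$, the sum $\sum_sD^{-s}\bigl(|e_N(s)|+|o(s-1)-\bar o(s-1)|\bigr)$ has a bound $\ell^{O(1)}$ that is valid for all runs and independent of $\gamma_N$. Take $\gamma_N$ equal to this bound. Then
$$D^{-t}x_N(t)=B(t)-\sum_{s\le t}D^{-s}\bar o(s-1),\qquad0\le B(t)\le\ell^{O(1)}.\tag{13}$$
The whole cascade has weight $\ell^{O(1)}$, with an absolute exponent. Apply Theorem 4 to it and fix an admissible start.

By (10), each $\Delta_i$ is a pulse, and it vanishes up to time $\tau-2$. So (13) gives $x_N(t)\ge0$ for $t\le\mathrm{tow}(n)$, and part 1 follows from Theorem 4(a). If $Z$ does not halt within $\mathrm{tow}(n)$ steps, then $\bar o=0$, and part 3 follows in the same way.

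Suppose that $Z$ does halt within that time. Then all ideal outputs are nonnegative. The last factors in (10) sum to 1 over all $t$ and $i=1,2,3$. Hence one of the pulses has height at least $K^{t_0}$, at a time $t_0\ge\tau-2$. For large $t$, the sum in (13) is therefore at least
$$K^{t_0}D^{-(t_0+T+\nu+4)}\ge(K/D^2)^{t_0}\ge2^{\ell^6-2}.$$
This exceeds the bound on $B(t)$, so $x_N(t)/\Lambda^t\to-\infty$.

The nodes of the clock are eventually negative. Those of the copies are $O(\Lambda^t)$, because their ideal inputs eventually vanish. Theorem 4(b) gives part 2. □

*Proof of Theorem 3.* Repeat the construction with the free clock and a single copy of the circuit of Theorem 5(b). Its ideal external sequences are now $\Delta_1(t-1)$ and $\Delta_2(t-1)$. Choose $\Lambda\ge D_0$. Equation (13) holds as before.

By Theorem 6, $\Delta_1$ and $\Delta_2$ either vanish or are supported on $0<\tau-t<1$. So they are pulses at a common time. If $Z$ does not halt, Theorem 5(b) shows that every partial sum in (13) is nonpositive. Then $x_N\ge0$ at all times, and Theorem 4(a) applies to every nearly flat start.

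Suppose that $Z$ halts, and take $v,T$ from Theorem 5(b). For every large integer $t_0$, Theorem 6(b) gives an interior start with
$$3(\tau-t_0)=1+\frac v{v+1}.$$
By (10), the pulses have heights $\lambda$ and $v\lambda$, where
$$\lambda=\frac{cK^{t_0+1}}{v+1}\ge\frac{K^{t_0}}{(v+1)(t_0+1)}.$$
The sum in (13) converges to at least $\lambda D^{-(t_0+T+\nu+4)}$. Since $K>D$, this strictly exceeds the bound on $B(t)$ when $t_0$ is large enough.

The limit of the sum is continuous in the two heights, because changing them by $\varepsilon$ changes $\bar o(t)$ by $O(\varepsilon\Lambda^t)$. The heights are continuous in the start, and the time $t_0$ is locally constant. So the strict inequality holds on an open set of nearly flat starts. As in the preceding proof, Theorem 4(b) shows that all of them succeed. □

Comparing $L^*$ with a rational number is a question in the existential theory of the reals, and so lies in PSPACE [3]. Predicting the Baum-Welch method is thus provably harder than the optimization problem for which it is used.

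Our proofs need the prescribed zeros of the topology, and they need exact arithmetic, since the probabilities involved would underflow in any fixed floating-point format. We do not know whether similar bounds hold for fully connected models with a random start, or whether the Prediction Problem is decidable.
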